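# On counting and detecting alternatives to an $n$th order tensor decomposition with linear independence in one mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose an $n$th order tensor is decomposed into $R$ rank-1 terms whose vectors are linearly independent in one mode. Its alternative decompositions are then governed by a system of quadratic equations in $R$ unknowns. We ask how complicated this system can be when the order and the dimensions of the tensor are unrestricted. We prove that an $R$-dimensional space of real or complex tensors, of any order and size, contains at most $2^{O(\sqrt R)}$ isolated rank-1 tensors up to scaling. Hence, a tensor as above has either infinitely many decompositions into $R$ terms or at most $2^{O(R^{3/2})}$. Both bounds are sharp up to the constant in the exponent. For rational component matrices, uniqueness of such a decomposition can be decided deterministically in time $2^{O(\sqrt R\log R)}$ times a polynomial in the input length. Under the exponential time hypothesis, the exponent cannot be lowered to $o(\sqrt R)$.

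**Key words.** tensor decomposition, uniqueness, Candecomp, Parafac, rank-1 tensors in a subspace, subexponential algorithm

**AMS subject classifications.** 15A69, 14N07, 14P05, 68Q25

## 1. Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $n\ge3$. We study decompositions

$$\underline X=\sum_{r=1}^R a_r^{(1)}\circ\cdots\circ a_r^{(n)} \tag{1.1}$$

of a tensor $\underline X\in\mathbb F^{I_1\times\cdots\times I_n}$ into $R\ge2$ nonzero rank-1 terms, where $\circ$ is the outer product. The vectors of mode $j$ form the $I_j\times R$ component matrix $A^{(j)}$. Two decompositions are considered equal if they consist of the same terms. We call (1.1) *unique* if $\underline X$ has no other decomposition into $R$ terms over $\mathbb F$.

Tensors are underlined, $\odot$ is the Khatri–Rao product, and $\omega(d)$ is the number of nonzero entries of a vector $d$. "Generic" means outside a proper algebraic subset. All constants implied by $O(\cdot)$ are absolute. In particular, they do not depend on $n$ or the $I_j$.

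The best known sufficient uniqueness condition is that of Kruskal [16], extended to all orders by Sidiropoulos and Bro [21]. When $\operatorname{rank}(A^{(n)})=R$, a necessary and sufficient condition is available. It is due to Jiang and Sidiropoulos [13] for $n=3$ and to Stegeman [22] for all $n$. It requires that a system of quadratic equations in $R$ unknowns, formed from $2\times2$ minors, have only trivial solutions.

In practice the system is usually linearized, which gives a sufficient condition only; see [13, 22] and De Lathauwer [5]. Johnston, Lovitz, and Vijayaraghavan [14] and Dastidar, Weicht, and Wein [4] prove that linearization succeeds for generic components in a wide range of $R$. Domanov and De Lathauwer [6] use linearizations of higher degree.

We consider the quadratic system itself, for arbitrary components. How many isolated solutions can it have, and how hard is it to decide whether a nontrivial solution exists? General results on quadratic equations give $2^{O(R)}$ for both the count [17] and the exponential factor in the running time [20]. Over $\mathbb C$, the count is also bounded by the degree of the variety of rank-1 tensors; see Friedland [8] for $n=3$. That degree is again exponential in $R$ when the dimensions are comparable to $R$. We show that the exponent $R$ can be replaced by $\sqrt R$ in the count and by $\sqrt R\log R$ in the running time.

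Two other results are close to ours. For spaces of *symmetric matrices* with finitely many complex rank-1 elements up to scaling, a bound $2^{O(\sqrt R)}$ follows from a conjecture of Eisenbud, Green, and Harris [7], whose proof in characteristic zero was recently announced [18]. We do not use that result, and we assume neither symmetry nor finiteness of the complex solution set. On the algorithmic side, Barak, Kothari, and Steurer [2] solve an approximate version of the problem of finding a rank-1 matrix in a subspace, in time subexponential in the matrix size at fixed accuracy. Our algorithm solves the exact decision problem, for any order, and its exponent depends on $R$ only.

## 2. Roadmap of results

Let $\operatorname{rank}(A^{(n)})=R$ and put $m=n-1$. The mode-$n$ unfolding of $\underline X$ is $(A^{(1)}\odot\cdots\odot A^{(m)})(A^{(n)})^T$. If the Khatri–Rao product has a null vector $x\neq0$, we may replace $A^{(n)}$ by $A^{(n)}+yx^T$ and obtain infinitely many decompositions [22, Lemma 3.1]. Otherwise, the unfolding has rank $R$, and its column space $\mathcal L$ consists of the tensors

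$$\underline Y(d)=\sum_{r=1}^R d_r\,a_r^{(1)}\circ\cdots\circ a_r^{(m)},\qquad d\in\mathbb F^R. \tag{2.1}$$

A *rank-1 point* of a space of tensors is a rank-1 tensor in that space, taken up to scaling. It is *isolated* if it is not a limit of other rank-1 points over $\mathbb F$.

The first $m$ modes of any decomposition of $\underline X$ into $R$ terms form a basis of $\mathcal L$. Conversely, a basis of rank-1 tensors determines the last component matrix. Hence, the decompositions correspond one-to-one to the sets of $R$ linearly independent rank-1 points of $\mathcal L$. In particular, (1.1) is unique if and only if

$$\operatorname{rank}(\underline Y(d))\le1\quad\text{implies}\quad\omega(d)\le1. \tag{2.2}$$

This is Theorem 4.2 of [22]. In that paper, the rank condition is written as $U^{(n-1)}\tilde d=0$, where $\tilde d$ lists the products $d_gd_h$ with $g<h$. If $U^{(n-1)}$ were an arbitrary matrix, this system could have $2^{R-1}$ isolated solutions up to scaling. Indeed, take $R-1$ quadratic forms with that many common zeros, and use $R$ of the zeros as basis vectors. Our first result shows that the systems arising from tensors have far fewer.

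**Theorem 2.1.** *There is an absolute constant $C$ such that every $R$-dimensional subspace of $\mathbb F^{I_1\times\cdots\times I_m}$, $m\ge2$, has at most $2^{C\sqrt R}$ isolated rank-1 points. For each $R\ge2$, some $R$-dimensional space spanned by rank-1 matrices has a finite number of rank-1 points that is at least $\binom{2p}{p}$, where $p=\lfloor\sqrt{R-1}\rfloor$.*

The lower bound is the classical count for a generic space of square matrices [8], and it is known that all these points can be real [19]. The new part is the upper bound. It shows that neither special components nor higher order can improve on this example by more than a constant in the exponent.

**Corollary 2.2.** *Let $\underline X$ have a decomposition (1.1) with $\operatorname{rank}(A^{(n)})=R$. If $\underline X$ has finitely many decompositions into $R$ terms over $\mathbb F$, then it has at most $2^{CR^{3/2}}$. For every $n\ge3$, there are such tensors with at least $2^{(2-o(1))R^{3/2}}$ decompositions as $R\to\infty$.*

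In the next two results, $B$ is the bit length of the input, and $\mathbb F$ is either field.

**Theorem 2.3.** *Each of the following can be decided deterministically with $2^{O(\sqrt R\log R)}B^{O(1)}$ bit operations:*

(a) *given rational $A^{(1)},\ldots,A^{(n)}$ with $\operatorname{rank}(A^{(n)})=R$, whether (1.1) is unique over $\mathbb F$;*

(b) *given the entries of $R$ rational tensors of the same size, whether their span over $\mathbb F$ contains a rank-1 tensor.*

In (a), the order $n$ is part of the input, and the tensor itself is never formed. Problem (b) is known to be NP-hard [3]. Recall that the exponential time hypothesis says that 3-SAT cannot be solved in time subexponential in the number of variables.

**Theorem 2.4.** *Problem (a) is coNP-hard, already for $n=3$. Under the exponential time hypothesis, it cannot be solved in time $2^{o(\sqrt R)}B^{O(1)}$.*

Our approach is as follows. Stegeman [22, section 5] identifies minors that are redundant for all tensors. We instead select minors for one rank-1 point at a time. To first order, it suffices to use $O(\log R)$ unfoldings and, in the $k$th of these, minors indexed by pairs $(i,j)$ with $ij\le R/2^{k-1}$. All these pairs are covered by a total of $O(\sqrt R)$ rows and columns, and the minors define a variety of degree $2^{O(\sqrt R)}$.

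The selection is made in section 3. Section 4 contains the proofs of Theorem 2.1 and Corollary 2.2, and section 5 those of Theorems 2.3 and 2.4. We end with a discussion in section 6.

## 3. Selecting minors at a rank-1 point

Let $V_j=\mathbb F^{I_j}$, and let $\mathcal L$ be any $R$-dimensional subspace of $V_1\otimes\cdots\otimes V_m$, with $R\ge2$. For a set $S$ of modes, $Y_S$ denotes the unfolding of $\underline Y$ with rows indexed by the modes in $S$ and columns by those in $S^c$. If $S$ or $S^c$ is empty, $Y_S$ is a single row or column. A tensor has rank at most 1 if and only if all its single-mode unfoldings do [22, Lemma 4.6].

We first bound the number of modes.

**Lemma 3.1.** *By merging modes, we can achieve $2\le m\le R^2+1$ without changing the rank-1 points of $\mathcal L$.*

*Proof.* Suppose $m>R^2+1$. The $2\times2$ minors of the single-mode unfoldings span a space of quadratic forms on $\mathcal L$ of dimension at most $R^2$. Choose $R^2$ modes whose minors span it, and merge all other modes into one. If $\underline Y\in\mathcal L$ has rank 1 after merging, then the minors of the chosen modes vanish, and hence so do those of every original mode. The converse is clear. ∎

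From now on we assume $m\le R^2+1$. Label the modes by distinct vectors $c_j\in\{0,1\}^h$, where $h=\lceil\log_2m\rceil$. Let $\mathcal S$ be the list of the sets $\{j:w^Tc_j\text{ is odd}\}$ for $w\in\{0,1\}^h$. Then $|\mathcal S|\le4R^2$, and

$$\text{any two distinct modes are separated by exactly half of the sets in }\mathcal S. \tag{3.1}$$

Fix a rank-1 tensor $\underline Z=z_1\circ\cdots\circ z_m$ in $\mathcal L$. Writing $Z_S=ab^T$, define

$$\mathcal T=\sum_{j=1}^m z_1\circ\cdots\circ z_{j-1}\circ V_j\circ z_{j+1}\circ\cdots\circ z_m,\qquad \mathcal T_S=\{\underline Y:\ Y_S=ub^T+av^T\text{ for some }u,v\}.$$

Thus $\mathcal T$ is the tangent space to the rank-1 tensors at $\underline Z$, and $\mathcal T\subseteq\mathcal T_S$. The space $\mathcal T_S$ is the common kernel of the derivatives at $\underline Z$ of the $2\times2$ minors of $Y_S$. Put

$$K=\lfloor\log_2R\rfloor+1,\qquad R_k=R/2^{k-1}\quad(1\le k\le K).$$

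Note that $\sum_k\sqrt{R_k}\le4\sqrt R$.

**Lemma 3.2.** *There are $S_1,\ldots,S_K\in\mathcal S$ such that the spaces $\mathcal L_0=\mathcal L$ and $\mathcal L_k=\mathcal L_{k-1}\cap\mathcal T_{S_k}$ satisfy*

$$\dim\mathcal L_k-\dim(\mathcal L\cap\mathcal T)\le R/2^k,\qquad 0\le k\le K.$$

*In particular, $\mathcal L_K=\mathcal L\cap\mathcal T$.*

*Proof.* Choose a basis of each $V_j$ with first vector $z_j$. Then $\mathcal T$ is defined by the vanishing of all entries with at least two indices different from 1.

Let $\rho=\dim\mathcal L_{k-1}-\dim(\mathcal L\cap\mathcal T)$. Choose $\rho$ of these entries that are linearly independent as functions on $\mathcal L_{k-1}$. For each, mark two modes in which its index differs from 1. By (3.1), some $S_k\in\mathcal S$ separates at least half of the marked pairs. The corresponding entries vanish on $\mathcal T_{S_k}$. Hence $\dim\mathcal L_k\le\dim\mathcal L_{k-1}-\rho/2$, and induction completes the proof. ∎

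We call $(S_1,\ldots,S_K)$ a *halving sequence* for $\underline Z$. The next lemma selects positions within one unfolding. It is an elementary form of bipartite algebraic shifting; see [15].

**Lemma 3.3.** *Let $\mathcal P$ be a space of bivariate polynomials over $\mathbb F$ with $\dim\mathcal P\le r$. For generic nodes $\alpha_1,\alpha_2,\ldots$ and $\beta_1,\beta_2,\ldots$, no nonzero $f\in\mathcal P$ vanishes at all $(\alpha_i,\beta_j)$ with $ij\le r$.*

*Proof.* The conclusion is a full rank condition, so one choice of nodes suffices. Put $\mathcal P_0=\mathcal P$. While $\mathcal P_{i-1}\ne0$, choose $\alpha_i$ to maximize the dimension $\lambda_i$ of

$$\mathcal Q_i=\{f(\alpha_i,\cdot):f\in\mathcal P_{i-1}\},$$

and let $\mathcal P_i=\{f\in\mathcal P_{i-1}:f(\alpha_i,\cdot)=0\}$. The $\lambda_i$ are positive and nonincreasing, and their sum is $\dim\mathcal P$. Hence $i\lambda_i\le r$.

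For generic $\beta_j$, evaluation at $\beta_1,\ldots,\beta_{\lambda_i}$ is injective on $\mathcal Q_i$ for every $i$. A polynomial of $\mathcal P$ that vanishes at the stated points therefore lies in $\mathcal P_1$, then in $\mathcal P_2$, and so on. Thus it is zero. ∎

For the algorithm we need to replace unfoldings by small submatrices.

**Definition 3.4.** A submatrix $M_S(\underline Y)$ of $Y_S$ is *faithful* if $\underline Y\mapsto M_S(\underline Y)$ is injective on $\mathcal L$, and its $2\times2$ minors span the same space of quadratic forms on $\mathcal L$ as those of $Y_S$.

The unfolding itself is faithful. Fix a halving sequence for $\underline Z$ and faithful submatrices $M_{S_k}$. For $\underline Y\in\mathcal L$, let $y_k(\alpha,\beta)$ be the polynomial with coefficient matrix $M_{S_k}(\underline Y)$. Given nodes $\alpha_0,\alpha_1,\ldots$ and $\beta_0,\beta_1,\ldots$, our selected minors are

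$$\Delta_{kij}(\underline Y)=y_k(\alpha_0,\beta_0)\,y_k(\alpha_i,\beta_j)-y_k(\alpha_i,\beta_0)\,y_k(\alpha_0,\beta_j),\qquad i,j\ge1,\quad ij\le R_k. \tag{3.2}$$

They vanish on all rank-1 tensors in $\mathcal L$.

**Proposition 3.5.** *Choose $\alpha_0,\beta_0$ such that $y_k(\alpha_0,\beta_0)\ne0$ for all $k$ when $\underline Y=\underline Z$. For generic remaining nodes, the following hold.*

(i) *The derivatives at $\underline Z$ of the minors (3.2) have common kernel $\mathcal L\cap\mathcal T$ in $\mathcal L$.*

(ii) *There are scalars $\theta_{ki},\phi_{ki}$ such that the space $\mathcal K$ of all $\underline Y\in\mathcal L$ with*

$$y_k(\alpha_i,\cdot)=\theta_{ki}\,y_k(\alpha_0,\cdot),\qquad y_k(\cdot,\beta_i)=\phi_{ki}\,y_k(\cdot,\beta_0)\qquad(1\le k\le K,\ 1\le i\le\sqrt{R_k}) \tag{3.3}$$

*satisfies $\underline Z\in\mathcal K\subseteq\mathcal L\cap\mathcal T$.*

*Proof.* The $k$th polynomial of $\underline Z$ is a nonzero multiple of a product $a_k(\alpha)b_k(\beta)$ with $a_k(\alpha_0)=b_k(\beta_0)=1$. Define a linear map on $\mathcal L$ by

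$$(\partial_k\underline Y)(\alpha,\beta)=y_k(\alpha,\beta)-a_k(\alpha)y_k(\alpha_0,\beta)-b_k(\beta)y_k(\alpha,\beta_0)+a_k(\alpha)b_k(\beta)y_k(\alpha_0,\beta_0).$$

We have $\partial_k\underline Y=0$ if and only if $y_k=u(\alpha)b_k(\beta)+a_k(\alpha)v(\beta)$ for some $u,v$. This says that the derivatives at $\underline Z$ of all $2\times2$ minors of $M_{S_k}$ vanish in the direction $\underline Y$. By faithfulness, it is equivalent to $\underline Y\in\mathcal T_{S_k}$.

It follows that $\partial_k\mathcal L_{k-1}$ has dimension $\dim\mathcal L_{k-1}-\dim\mathcal L_k\le R_k$. Apply Lemma 3.3 to each of these spaces. Then the equations

$$(\partial_k\underline Y)(\alpha_i,\beta_j)=0\qquad(1\le k\le K,\ ij\le R_k) \tag{3.4}$$

force $\underline Y$ successively into $\mathcal L_1,\ldots,\mathcal L_K$. So their solution space is $\mathcal L\cap\mathcal T$. The derivative of $\Delta_{kij}$ at $\underline Z$ is a nonzero multiple of the left-hand side of (3.4). This proves (i).

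For (ii), take $\theta_{ki}=a_k(\alpha_i)$ and $\phi_{ki}=b_k(\beta_i)$. Then $\underline Z$ satisfies (3.3). Moreover, (3.3) implies that $(\partial_k\underline Y)(\alpha_i,\cdot)$ and $(\partial_k\underline Y)(\cdot,\beta_i)$ vanish for $i\le\sqrt{R_k}$. Since $ij\le R_k$ implies $\min(i,j)\le\sqrt{R_k}$, we obtain (3.4). ∎

## 4. Bounds on the number of rank-1 points

The rank-1 points of $\mathcal L$ form an algebraic set, so finitely many of them are isolated. For each such point, let

$$\tau=\dim(\mathcal L\cap\mathcal T)-1$$

be its number of independent tangent directions in $\mathcal L$. Put $s=\lceil\sqrt R\rceil$. Section 4.1 gives a bound that we use for $\tau<16s$. Section 4.2 shows that points with larger $\tau$ are confined to small subspaces.

### 4.1. Points with few tangent directions

The *degree* of a subset of $\mathbb C^N$ is the sum of the degrees of all irreducible components of its Zariski closure. We use the following facts from Heintz [11]. Algebraic sets satisfy the Bézout inequality $\deg(\mathcal A\cap\mathcal B)\le\deg\mathcal A\cdot\deg\mathcal B$. The degree does not increase under linear projection, passage to a Zariski open subset, or product with an affine space.

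**Lemma 4.1.** *Let $a_\kappa:\mathbb C^\ell\to\mathbb C^{p_\kappa}$ and $b_\kappa:\mathbb C^\ell\to\mathbb C^{q_\kappa}$ be finitely many affine maps. Let $h_1,\ldots,h_c$ be linear combinations of entries of the matrices $a_\kappa(x)b_\kappa(x)^T$. Then*

$$\Big\{(x,\nu,\xi):\ h_1(x)=\cdots=h_c(x)=0,\quad \xi=\sum_i\nu_i\nabla h_i(x)\Big\} \tag{4.1}$$

*has degree at most $D^3$, where $D=\prod_\kappa\binom{p_\kappa+q_\kappa}{p_\kappa}$.*

*Proof.* Let $a\in\mathbb C^p$, $b\in\mathbb C^q$, and $\Lambda\in\mathbb C^{p\times q}$. The graph of $(a,b)\mapsto ab^T$ is an affine chart of the Segre variety $\mathbb P^p\times\mathbb P^q$, and has degree $\binom{p+q}{p}$.

The graph of $(b,\Lambda)\mapsto\Lambda b$ is irreducible of codimension $p$. Intersect it with a generic affine space $(b(t),\Lambda(t),u(t))$, $t\in\mathbb C^p$. The intersection points correspond to the solutions $(t,b)$ of $b=b(t)$ and $\Lambda(t)b=u(t)$. These equations are affine in $(t,b,tb^T)$. So this graph has degree at most $\binom{p+q}{p}$, and the same holds for the graph of $(a,\Lambda)\mapsto\Lambda^Ta$. By the Bézout inequality,

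$$\Gamma_{p,q}=\{(a,b,\Lambda,ab^T,\Lambda b,\Lambda^Ta)\}$$

has degree at most $\binom{p+q}{p}^3$.

Now write $\sum_i\nu_ih_i=\sum_\kappa a_\kappa^T\Lambda_\kappa b_\kappa$, where $\Lambda_\kappa$ is linear in $\nu$. The gradient in $x$ is a fixed linear function of the vectors $\Lambda_\kappa b_\kappa$ and $\Lambda_\kappa^Ta_\kappa$. Hence (4.1) is a projection of the intersection of $\mathbb C^{2\ell+c}\times\prod_\kappa\Gamma_{p_\kappa,q_\kappa}$ with an affine space. ∎

**Lemma 4.2.** *For linear combinations of the minors (3.2), restricted to an affine subspace of $\mathcal L$, Lemma 4.1 applies with $D=2^{O(\sqrt R)}$.*

*Proof.* Fix $k$ and put $r=R_k$. The first products in (3.2) are the entries of one matrix $ab^T$ with $p=1$ and $q\le R^2$.

For the second products, cover the pairs with $ij\le r$ by the rectangles

$$2^t\le i<2^{t+1},\qquad 1\le j\le r/2^t\qquad(1\le2^t\le r).$$

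On each rectangle, the products form a $p\times q$ matrix $ab^T$ with $pq\le r$. Let $u=\min(p,q)$, so that $p+q\le2r/u$. Since $\ln(2ex)\le3x^{1/4}$ for $x\ge1$,

$$\ln\binom{p+q}{p}\le u\ln\frac{2er}{u^2}\le3r^{1/4}u^{1/2}.$$

We have $u\le\min(2^t,r/2^t)$. Summing two geometric series shows that the numbers $u^{1/2}$ add up to at most $7r^{1/4}$. Therefore

$$\ln D\le K\ln(R^2+1)+21\sum_k\sqrt{R_k}=O(\sqrt R).\qquad∎$$

The real case of the next result uses the critical point method of Milnor [17].

**Proposition 4.3.** *At most $3^{\tau+1}D^3$ isolated rank-1 points of $\mathcal L$ have a given value of $\tau$ and a given halving sequence. Here $D$ is as in Lemma 4.2.*

*Proof.* Let $\mathcal Z$ be the set of these points. Choose an affine hyperplane of $\mathcal L$ that avoids the origin and contains a representative of each. Identify it with $\mathbb F^\ell$, where $\ell=R-1$. Its rank-1 tensors are the common zeros of polynomials $f_1,f_2,\ldots$ of degree at most 2.

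Choose nodes for which Proposition 3.5(i) holds at every point of $\mathcal Z$. At these points the Jacobian of (3.2) on $\mathbb F^\ell$ has rank $c=\ell-\tau$. Hence $c$ generic linear combinations $h_1,\ldots,h_c$ of the minors, with coefficients in $\mathbb F$, have independent gradients on $\mathcal Z$. Let $\mathcal W\subseteq\mathbb C^\ell$ be the set where the $h_i$ vanish and have independent gradients, and put

$$\mathcal N=\{(x,\xi):x\in\mathcal W,\ \xi\in\operatorname{span}_i\nabla h_i(x)\}.$$

These sets are smooth, of pure dimensions $\tau$ and $\ell$. Both have degree at most $D^3$, being projections of an open subset of (4.1).

Suppose $\mathbb F=\mathbb C$. Each point of $\mathcal Z$ is an isolated common zero of the $f_i$. Cutting $\mathcal W$ successively by $\tau$ generic linear combinations of the $f_i$ therefore reduces its local dimension at each of these points to zero. The Bézout inequality gives $|\mathcal Z|\le2^\tau D^3$.

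Suppose $\mathbb F=\mathbb R$, and put $g=\sum_if_i^2$. Each point of $\mathcal Z$ is a strict local minimum of $g$ on the manifold $\mathcal W\cap\mathbb R^\ell$. Choose disjoint compact neighborhoods of these points in the manifold, with $g>0$ on their boundaries. For small $v\in\mathbb R^\ell$, the function $g(x)-v^Tx$ has a local minimum in the interior of each. This gives $|\mathcal Z|$ distinct points of $\mathcal N\cap\mathcal G$, where

$$\mathcal G=\{(x,\nabla g(x)-v):x\in\mathbb C^\ell\}.$$

The critical values of the map $(x,\xi)\mapsto\nabla g(x)-\xi$ on $\mathcal N$ lie in a proper algebraic subset of $\mathbb C^\ell$. We take $v$ outside it, so that $\mathcal N$ and $\mathcal G$ meet transversally.

Pass to closures in $\mathbb P^\ell\times\mathbb P^\ell$. Transversal intersection points persist when $\mathcal G$ is moved by small generic projective transformations of the two factors. Their number is thus at most the intersection number of the closures, which is $\sum_{i=0}^\ell\delta_i\gamma_i$; see [9]. Here $\delta_i$ counts the points of $\mathcal N$ satisfying $i$ generic affine equations in $x$ and $\ell-i$ in $\xi$. Likewise, $\gamma_i$ counts the points of $\mathcal G$ satisfying $\ell-i$ such equations in $x$ and $i$ in $\xi$.

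We have $\delta_i\le D^3$, and $\delta_i=0$ for $i>\tau=\dim\mathcal W$. Since $\nabla g$ has degree at most 3, we have $\gamma_i\le3^i$. Hence $|\mathcal Z|\le3^{\tau+1}D^3$. ∎

### 4.2. Points with many tangent directions

For a rank-1 point $\underline Z$, the quotient $\mathcal T/\langle\underline Z\rangle$ is the direct sum of the spaces $V_j/\langle z_j\rangle$. The image $\mathcal D$ of $\mathcal L\cap\mathcal T$ in it has dimension $\tau$. Let $\rho(S)$ be the dimension of the projection of $\mathcal D$ onto the summands with $j\in S$.

**Lemma 4.4.** *If $\underline Z$ is isolated, then some $S\in\mathcal S$ has $\rho(S)\ge\tau/8$ and $\rho(S^c)\ge\tau/8$.*

*Proof.* We may assume $\tau>0$. Choose a basis of each summand, and then $\tau$ coordinates that are independent on $\mathcal D$. Let $t_j$ of them belong to summand $j$, and put $t(S)=\sum_{j\in S}t_j$. Then $\rho(S)\ge t(S)$.

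Suppose all $t_j\le\tau/2$. By (3.1), the average of $t(S)t(S^c)$ over $\mathcal S$ is

$$\frac12\sum_{i<j}t_it_j=\frac14\Big(\tau^2-\sum_jt_j^2\Big)\ge\frac{\tau^2}{8}.$$

Both factors are at most $\tau$, so for some $S$ both are at least $\tau/8$.

Now suppose $t_j>\tau/2$ for some $j$. No nonzero element of $\mathcal D$ lies in summand $j$ alone, since it would give a line of rank-1 points through $\underline Z$. Hence there are also $\tau$ independent coordinates outside summand $j$. By (3.1), some $S$ separates at least half of them from mode $j$. Then $\rho(S)$ and $\rho(S^c)$ are both at least $\tau/2$. ∎

**Proposition 4.5.** *At most $|\mathcal S|\,3^{2s}$ isolated rank-1 points of $\mathcal L$ have $\tau\ge16s$.*

*Proof.* By Lemma 4.4, it suffices to fix $S\in\mathcal S$ and show that at most $3^{2s}$ isolated points have $\rho(S),\rho(S^c)\ge2s$. Write their unfoldings as $Z_S=ab^T$. We claim that the vectors $a$ span a space $E$ of dimension at most $s$.

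Otherwise, there are $s+1$ of these points, with unfoldings $a_ib_i^T$, for which the $a_i$ are independent. Let $F_0$ be the span of the $b_i$, and reduce the rows of all matrices $Y_S$ modulo $F_0$. At the $i$th point, the elements of $\mathcal L\cap\mathcal T$ have unfoldings $ub_i^T+a_iv^T$, where $v$ modulo $b_i$ fills a space of dimension $\rho(S^c)\ge2s$. Their images are $a_i\otimes(v\bmod F_0)$. Since $\dim F_0/\langle b_i\rangle\le s$, these images form a space of dimension at least $s$. The $s+1$ spaces are independent, because the $a_i$ are. Thus $R\ge s(s+1)$, a contradiction.

By symmetry, the vectors $b$ span a space $F$ of dimension at most $s$. Normalize $a$ and $b$ to lie in generic affine hyperplanes of $E$ and $F$. A pair $(a,b)$ gives a rank-1 point of $\mathcal L$ exactly when $ab^T$ is the unfolding of an element of $\mathcal L$, and $a$ and $b$ have rank 1 as tensors. These are equations of degree at most 2 in fewer than $2s$ unknowns, and our points are isolated solutions.

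Quadratic equations in $N\ge1$ unknowns have at most $2^N$ isolated complex solutions by the Bézout inequality. They have at most $2\cdot3^{N-1}$ isolated real solutions by [17]. This gives the bound $3^{2s}$. ∎

### 4.3. Proofs of the counting results

*Proof of Theorem 2.1.* The case $R=1$ is trivial. For $R\ge2$, apply Lemma 3.1. Every rank-1 point has a halving sequence, and there are at most $(4R^2)^K=2^{O(\log^2R)}$ sequences. By Lemma 4.2 and Propositions 4.3 and 4.5, the number of isolated points is at most

$$(4R^2)^K\cdot16s\cdot3^{16s}D^3+4R^2\,3^{2s}=2^{O(\sqrt R)}.$$

For completeness we include the lower bound. Let $f$ be a real polynomial of degree $2p$ with distinct real roots. Consider the matrices $(y_{ij})_{0\le i,j\le p}$ for which $\sum y_{ij}t^{i+j}$ is a scalar multiple of $f(t)$. They form a space of dimension $p^2+1$. Its rank-1 points correspond to the ordered factorizations of $f$ into two factors of degree $p$. There are $\binom{2p}{p}$ of them, all real.

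This number is the degree of the Segre variety $\mathbb P^p\times\mathbb P^p$, which has complementary dimension. Hence the intersection is transversal, and every nearby real subspace also has exactly $\binom{2p}{p}$ rank-1 points, all real. For later use, take the nearby subspace generic. The general position theorem [1, Chapter III] says that a generic hyperplane section of an irreducible nondegenerate curve is in linearly general position. Applied to a generic curve section of the Segre variety, it shows that any $p^2+1$ of our points are independent.

Finally, add $R-p^2-1$ matrices, each with a single nonzero entry in a new row and column. Each adds one dimension and one rank-1 point. ∎

*Proof of Corollary 2.2.* If there are finitely many decompositions, the space $\mathcal L$ of section 2 has dimension $R$. Each of its rank-1 points belongs to a basis of rank-1 points. So these points are finite in number, hence isolated, and there are at most $(2^{C\sqrt R})^R$ bases.

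For the lower bound, take a basis of rank-1 matrices in the space just constructed, and let the last component matrix be the identity. The number of decompositions is

$$\binom{\binom{2p}{p}}{p^2+1}\ge\left(\frac{\binom{2p}{p}}{p^2+1}\right)^{p^2+1}=2^{(2-o(1))R^{3/2}}.$$

For $n>3$, insert modes in which all $R$ vectors are equal. ∎

## 5. Deciding uniqueness of the $n$th order decomposition

### 5.1. A subexponential algorithm

Once its $O(\sqrt R)$ parameters are fixed, (3.3) is a linear system. Guessing a few linear relations in order to make a rank condition linear is the idea of the kernel attack on the MinRank problem [10]. Here, Proposition 3.5 controls the solution space for every input. That space may contain more than the desired point, but we show that this does no harm.

We use the following result of Renegar [20]. Real solvability of a bounded number of polynomial equations and inequalities, of degree at most $\delta\ge2$ in $N$ unknowns and with integer coefficients of bit length $L$, can be decided with $\delta^{O(N)}L^{O(1)}$ bit operations.

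*Proof of Theorem 2.3.* In (a), use the coordinates (2.1). In (b), choose a basis of the span, let $R$ be its size, and write $\underline Y(d)$ for the element with coordinates $d$. We may assume $R\ge2$. Call $d$ a *witness* if $\underline Y(d)$ has rank 1 and, in case (a), $\omega(d)\ge2$. We must decide whether a witness exists.

*Step 1: preprocessing.* For any given $S$, a faithful submatrix with at most $3R^2$ rows and columns can be found in polynomial time.

In (a), we select at most $R$ rows of $\bigodot_{j\in S}A^{(j)}$ that span its row space. To do so, add one factor at a time and discard dependent rows after each step. Every row that is kept is an entrywise product of input rows, so its bit length is polynomial. Applied to all $m$ modes, this checks whether $\dim\mathcal L=R$. If not, we report nonuniqueness. Otherwise, the rows selected for $S$ and $S^c$ give a submatrix $M_S$ with $Y_S=PM_SQ$ for constant matrices $P,Q$. It is faithful by the Cauchy–Binet formula.

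In (b), select $R$ entries that determine $d$, and at most $R^2$ minors that span all minors on $\mathcal L$. Keep the rows and columns involved.

Using these submatrices for the single modes, we carry out Lemma 3.1 by linear algebra. We then compute faithful submatrices $M_S(d)$ for all $S\in\mathcal S$ and all single modes of the merged format. For each mode $j$, fix a rational left inverse $\Psi_j$ of the linear map $d\mapsto M_{\{j\}}(d)$.

*Step 2: candidates.* Take any sequence $(S_1,\ldots,S_K)$ from $\mathcal S$. Write (3.3) as $Gd=0$, treating the nodes and the scalars $\theta_{ki},\phi_{ki}$ that occur in it as unknowns. There are $O(\sqrt R)$ of them. The size of $G$ and the degrees of its entries are $R^{O(1)}$.

For $1\le e\le R$, let $\Pi_e$ be the coefficient of $t^{e-1}$ in the adjugate of $tI+G^*G$, where $G^*$ is the conjugate transpose. Diagonalizing $G^*G$ shows that, whenever $\dim\ker G=e$, the matrix $\Pi_e$ is a nonzero multiple of the orthogonal projector onto $\ker G$. With one more unknown $\gamma$, put

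$$x=\Pi_e\,(1,\gamma,\ldots,\gamma^{R-1})^T.$$

Our candidates are

$$x\qquad\text{and}\qquad\Psi_j\big(M_{\{j\}}(x)\,\eta\,\xi^TM_{\{j\}}(x)\big), \tag{5.1}$$

where $\xi$ and $\eta$ each have two unknown entries in prescribed positions and zeros elsewhere. We list (5.1) for all sequences, all $e$ and $j$, and all positions. This gives $2^{O(\log^2R)}$ candidates.

If $\mathbb F=\mathbb C$, split the unknowns into real and imaginary parts. Each candidate is then a polynomial map of degree $R^{O(1)}$ in $O(\sqrt R)$ real unknowns. It can be expanded with $R^{O(\sqrt R)}B^{O(1)}$ bit operations, using the Faddeev–LeVerrier recursion for the adjugate.

*Step 3: if a witness exists, some candidate takes a witness as a value.* Let $d$ be a witness and $\underline Z=\underline Y(d)$. Choose the sequence and the parameters as in Proposition 3.5(ii), and let $e=\dim\ker G$. Since $d\in\ker G$, row $r$ of $\Pi_e$ is nonzero whenever $d_r\ne0$. For generic $\gamma$, we therefore have $\omega(x)\ge\omega(d)$. If $\underline Y(x)$ has rank 1, then $x$ is a witness.

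Otherwise, by faithfulness, $M=M_{\{j\}}(x)$ has rank at least 2 for some $j$. Write $M_{\{j\}}(d)=ab^T$. Since $\underline Y(x)\in\mathcal T$, we have $M=ub^T+av^T$. Hence $M$ has rank exactly 2, its column space contains $a$, and its row space contains $b^T$. So $a=M\eta$ and $b^T=\xi^TM$ for vectors $\eta,\xi$ with at most two nonzero entries. The second candidate in (5.1) then equals $\Psi_j(ab^T)=d$.

*Step 4: testing.* A candidate takes a witness as a value if and only if one equation and one inequality have a common real solution. The equation sets to zero the sum of the squared moduli of all $2\times2$ minors of the matrices $M_{\{j\}}(d)$, where $d$ is the candidate. The inequality is $\sum_{g<h}|d_gd_h|^2>0$ in (a), and $\sum_g|d_g|^2>0$ in (b). By [20], each test takes $R^{O(\sqrt R)}B^{O(1)}$ bit operations. By Step 3, a witness exists exactly when one of the tests succeeds. ∎

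### 5.2. A lower bound

It is standard to encode $k$ Boolean unknowns by a rank-1 matrix with $O(k^2)$ entries. For Theorem 2.4, the space must also be spanned by known rank-1 matrices, and these must create no further solutions.

*Proof of Theorem 2.4.* We reduce 3-SAT to nonuniqueness in three steps.

*Step 1: linear equations.* Given a formula, introduce 0/1 unknowns as follows: one unknown $x_0$, one for each literal, and two slack unknowns for each clause. Require that complementary literals sum to $x_0$, and that the three literals of a clause sum to $x_0$ plus its two slacks. This homogeneous system has a nonzero 0/1 solution exactly when the formula is satisfiable.

Next, add a copy of each unknown, with an equation saying that the two are equal. Let $v$ be the total number of unknowns, which is linear in the number of variables and clauses. Write each equation as $c^Tx=0$. We claim that the formula is satisfiable exactly when some $x\in\{0,1\}^v$ satisfies

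$$\omega(x)\ge2,\qquad x_g\,c^Tx=0\quad\text{for every equation }c\text{ and every }g\text{ with }c_g=0. \tag{5.2}$$

A nonzero solution of the system satisfies (5.2). Conversely, if $x$ satisfies (5.2) and violates an equation $c$, then the support of $x$ lies in that of $c$. For a copy equation, this forces both unknowns to be 1, so it is not violated. The support of $x$ therefore contains a copy. No original equation involves a copy, so these equations hold as well.

*Step 2: balanced sets.* Let $\Omega=\{1,\ldots,v\}\times\{\pm1\}$. We define weight functions $w$ on the two-element subsets of $\Omega$, with all unspecified weights zero.

- For each $g<h$, one function gives $\{(g,\sigma),(h,\sigma')\}$ the weight $\sigma\sigma'$.
- For each equation $c$ and each $g$ with $c_g=0$, one function gives $\{(g,\sigma),(h,\sigma')\}$ the weight $\sigma c_h$, for all $h\ne g$.

For $i\in T\subseteq\Omega$, the $w$-degree of $i$ in $T$ is $\sum_{i'\in T\setminus\{i\}}w(\{i,i'\})$. Call $T$ *balanced* if all these degrees vanish, for every $w$.

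A set $T$ with $|T|\ge3$ meets at least two of the pairs $\{g\}\times\{\pm1\}$. Its degrees of the first kind vanish exactly when it contains every pair that it meets. In that case $T=\operatorname{supp}(x)\times\{\pm1\}$ for a 0/1 vector $x$ with $\omega(x)\ge2$. A function of the second kind then gives degree $2\sigma c^Tx$ at $(g,\sigma)$ if $x_g=1$, and degree zero at all other elements. Hence a balanced set with at least three elements exists exactly when (5.2) is solvable.

*Step 3: the decomposition.* For $T\subseteq\Omega$, let $b_T$ consist of an entry 1 in position 0, followed by the indicator vector of $T$. Index the terms by the subsets $E\subseteq\Omega$ with $|E|\le2$, so that $R=1+2v+\binom{2v}{2}$. Let $a_E$ be $b_E$ followed by the weights $w(E)$, one for each $w$, where $w(E)=0$ if $|E|<2$. Take the $a_E$ and $b_E$ as the columns of $A^{(1)}$ and $A^{(2)}$, and let $A^{(3)}$ be the identity.

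The upper block of $Y(d)=\sum_Ed_Ea_Eb_E^T$ is $M=\sum_Ed_Eb_Eb_E^T$. For distinct $i,i'\in\Omega$,

$$M_{ii'}=d_{\{i,i'\}},\qquad M_{ii}=M_{0i}=\sum_{E\ni i}d_E,\qquad M_{00}=\sum_Ed_E.$$

Thus $d\mapsto M$ is a bijection onto the symmetric matrices with $M_{ii}=M_{0i}$. Over either field, the rank-1 matrices of this kind are the nonzero multiples of $b_Tb_T^T$, $T\subseteq\Omega$. The sets with $|T|\le2$ give the unit vectors $d$.

Let $M=b_Tb_T^T$ with $|T|\ge3$, so that $\omega(d)\ge3$. Consider the row of $Y(d)$ belonging to $w$. Its entry 0 is the total weight $W$ of the two-element subsets of $T$. Its entry $i\in T$ is the $w$-degree of $i$, and its other entries vanish. This row is a multiple of $b_T^T$ exactly when all degrees equal $W$. The degrees sum to $2W$ and $|T|\ge3$, so this happens exactly when they all vanish.

By (2.2), the decomposition is nonunique exactly when the formula is satisfiable. The construction takes polynomial time, and $\sqrt R=O(v)$. By the sparsification lemma [12], the exponential time hypothesis rules out an algorithm for 3-SAT that is subexponential in the number of variables plus clauses. Both assertions follow. ∎

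## 6. Discussion

The uniqueness condition (2.2) involves $R$ unknowns and arbitrarily many modes. Yet its number of isolated solutions behaves like that of a quadratic system in $O(\sqrt R)$ unknowns, and so does the cost of checking it, up to a logarithm in the exponent. Since Theorem 2.1 holds for every subspace, it also covers symmetric and partially symmetric tensors. Over $\mathbb R$, it counts isolated real points even when they lie on complex solution sets of positive dimension.

The results are asymptotic. Our estimates give a constant $C$ in the hundreds, so the upper bound improves on $2^{R-1}$ only for large $R$. Likewise, Theorem 2.3 is a worst-case statement and is not meant to replace the linear test of [22] in practice.

We leave two questions open. The first is whether the largest number of isolated rank-1 points is $2^{(2+o(1))\sqrt R}$, which would make generic spaces of square matrices asymptotically extremal. The second is whether the factor $\log R$ in Theorem 2.3 can be removed.
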